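# On testing for block effects on vertex outcomes in stochastic blockmodel graphs with vertex covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**—A common reason to cluster a network is to learn whether an outcome measured at the vertices differs across latent blocks, after controlling for vertex covariates. We ask whether the blocks must be estimated for this purpose. For the two-block homogeneous model with a categorical covariate, at any edge density, we determine the order of the smallest detectable block effect. It is $n^{-1/2}$ above the Kesten–Stigum threshold, $n^{-1/3}$ at the threshold, and $n^{-1/4}$ below it, where no clustering beats chance. We give matching bounds throughout the crossover. Below the threshold we derive the exact limiting power envelope, and attain it with a version of Moran's statistic built from self-avoiding paths. In the same regime, every procedure that first forms a bounded number of clusters and then compares their outcomes is powerless against effects of size $o(n^{-1/6})$. Estimating the blocks first is thus rate-optimal above the threshold and polynomially suboptimal below it.

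**Index Terms**—Stochastic blockmodel, vertex covariate, network hypothesis testing, detection boundary, self-avoiding path.

## I. Introduction

Network studies often record three kinds of data: edges, covariates that affect edge formation, and an outcome of interest. In a school survey these might be friendships, gender, and later earnings. In the stochastic blockmodel (SBM) with vertex covariates [1], [2], each edge probability is the sum of a latent block term and an observed covariate term. Spectral algorithms can remove the covariate term and estimate the remaining *induced* blocks [1]–[3].

Mu et al. [1] motivate such algorithms by a downstream problem: testing whether the outcome has the same distribution in every induced block. They treat an estimate of the blocks as a prerequisite for this test. Estimated blocks play a similar role in studies of peer influence [4].

Blocks cannot always be estimated, however. In the sparse two-block SBM, a clustering can beat chance if and only if a signal-to-noise ratio $s$ exceeds the Kesten–Stigum threshold $s=1$ [5]–[8]; see [9] for the analogous ratio when edges carry labels. Can an outcome be shown to depend on blocks that cannot be found? If so, what is lost by estimating them first?

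Tests for dependence between a network and vertex attributes include Moran's statistic [10], [11] and distance correlation after embedding [12]. These works do not address optimal power against latent blocks. The closest testing result is that of Gangrade et al. [13], who test a *given* partition in regimes where recovery is impossible. Detection in the contextual SBM [14] concerns a null hypothesis under which the graph has no blocks, whereas our graph has the same law under both hypotheses.

Our exponents have counterparts in the Sherrington–Kirkpatrick model. There, Dey and Wu [15] use path expansions to study external fields of size $n^{-1/4}$, and Du and Huang [16] describe the critical overlap on the scale $n^{-1/3}$. Neither result applies to blockmodel graphs. The information-percolation bound of [17] does apply, but it stops short of the threshold at bounded degree.

Here we answer both questions for the two-block homogeneous model. Theorem 1 gives the detection boundary below, at, and above the threshold. Theorem 2 gives the exact optimal power below it. Theorem 3 quantifies the cost of estimating the blocks first.

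Section II defines the model and Section III describes two kinds of test. Section IV analyzes their performance, Section V gives a numerical example, and Section VI discusses limitations. Proofs are in the appendices.

## II. Models and Hypotheses

**Definition 1** (Two-block Homogeneous Model with One Categorical Covariate [1], [2]). Let the blocks $\tau_i\in\{-1,1\}$ and covariates $Z_i\in\{1,\dots,J\}$, $1\le i\le n$, be uniform and mutually independent. Given these, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means
$$B_{\tau_i\tau_j}+\beta\mathbf 1\{Z_i=Z_j\}=p_{ij}+\theta\tau_i\tau_j .$$
Here $B$ has diagonal entries $a$ and off-diagonal entries $b$, so that $\theta=(a-b)/2$ and $p_{ij}=(a+b)/2+\beta\mathbf 1\{Z_i=Z_j\}$.

Write
$$\phi_{ij}=p_{ij}(1-p_{ij}),\qquad s_{ij}=\frac{n\theta^2}{\phi_{ij}},\qquad \lambda_{ij}=\frac{\theta(1-2p_{ij})}{\phi_{ij}}.$$
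The signal-to-noise ratio is $s=\mathbb E[s_{ij}\mid Z_j]$, which does not depend on $Z_j$.

**Assumption 1.** The number $J\ge1$ is fixed, while $a,b,\beta$ may depend on $n$. There are constants $C_0$ and $\lambda<1$ such that $1/C_0\le s_{ij}\le C_0$ and $|\lambda_{ij}|\le\lambda$.

This assumption holds throughout, and $n$ is large. The letters $c,C$ denote positive constants that depend only on the constants in our assumptions.

**Example 1** (Bounded Degree with One Binary Covariate). Let $J=2$ and $(a,b,\beta)=(a_0,b_0,\beta_0)/n$, where $a_0\ne b_0$ and $a_0,b_0,a_0+\beta_0,b_0+\beta_0>0$. Then Assumption 1 holds and
$$s\to\frac{(a_0-b_0)^2}{4}\left[\frac1{a_0+b_0}+\frac1{a_0+b_0+2\beta_0}\right].$$
Denser graphs are also covered, since the condition on $\lambda_{ij}$ is automatic when $n\phi_{ij}\to\infty$.

**Definition 2** (Vertex Outcomes). Given $(\tau,Z,A)$, the outcomes $y_i\sim F_{\tau_i,Z_i}$ are independent. We observe $(A,Z,y)$ and test
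$$H_0:\ F_{1,z}=F_{-1,z}\quad\text{for all }z.$$
An alternative has *effect size* $\varepsilon$ if, with $F_z=(F_{1,z}+F_{-1,z})/2$,
$$dF_{\pm1,z}=(1\pm\varepsilon g_z)\,dF_z,\qquad \int g_z\,dF_z=0,\qquad\int g_z^2\,dF_z=1 .$$
Let $P_1$ be the law of the data under this alternative, and let $P_0$ be the null law with outcome distributions $F_z$. The *scores* are $x_i=g_{Z_i}(y_i)$.

Any two distinct distributions can be written in this form, with $|\varepsilon g_z|\le1$. The only restriction is that $\varepsilon$ is common to all covariate levels. All these objects may depend on $n$.

**Example 2** (Location Shift). If $F_{\pm1,z}=\mathcal N(\alpha_z\pm\Delta,1)$ and $\Delta\downarrow0$, then $\varepsilon/\Delta\to1$ and $\int g_z^4\,dF_z$ stays bounded.

**Definition 3** (Path Matrix). Let $W_{ij}=\theta(A_{ij}-p_{ij})/\phi_{ij}$. For $L\ge1$, the symmetric matrix $N$ has zero diagonal and entries
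$$N_{ij}=\sum_{\Gamma}\prod_{e\in\Gamma}W_e ,$$
where $\Gamma$ runs over self-avoiding paths from $i$ to $j$ in the complete graph with at most $L$ edges. We also set
$$\chi=\sum_{\ell=1}^Ls^\ell,\qquad \Lambda=\min\{L,|s-1|^{-1}\},\qquad\kappa=L^2\Lambda/n .$$

## III. Model-based Tests

The first procedure is the customary one. Its first step may be either spectral algorithm of [1], or any other method, however expensive.

> **Algorithm 1:** Two-stage test
>
> 1. Partition the vertices into at most $K$ clusters, using $(A,Z)$ and possibly independent randomness.
> 2. Split each cluster into cells according to the covariate.
> 3. Decide by any rule that uses only $(A,Z)$, the partition, and the unordered outcomes in each cell.

The second procedure assigns no vertex to a block.

> **Algorithm 2:** Path test
>
> 1. Compute the path matrix $N$ and the scores $x$.
> 2. Center the scores within each covariate level to obtain $\widehat x$.
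> 3. Use one of the following rules.
>    - (a) Reject if $\widehat x^\top N\widehat x>\frac12\varepsilon^2\chi\|\widehat x\|^2$.
>    - (b) Rescale $\widehat x$ to unit sample variance within each level to obtain $\widetilde x$. Reject if $\widetilde x^\top N\widetilde x>z_\alpha\sqrt2\,\|N\|_F$, where $z_\alpha$ is the upper $\alpha$ quantile of $\mathcal N(0,1)$.

For $L=1$ this is Moran's statistic with covariate-adjusted weights.

## IV. Testing Performance

### A. Detection Boundary

*1) Main idea:* Under the alternative, $x$ is $\varepsilon\tau$ plus noise. The statistic $x^\top Nx$ therefore has signal $\varepsilon^2\tau^\top N\tau$ and noise of order $\|N\|_F$. The signal can accumulate over many eigenvectors of $N$, none of which estimates $\tau$.

For the converse, the outcomes say no more about a vertex's block than revealing about $n\varepsilon^2$ other blocks would. So we bound the information carried by $k$ revealed blocks.

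*2) Mathematical details:* Enlarge the graph by $k$ *pinned* vertices, keeping $a,b,\beta$ unchanged. Let $\mathcal F_k$ be generated by all edges and covariates of the enlarged graph, together with the blocks of the pinned vertices. Define
$$q_k=\mathbb E\big[\mathbb E[\tau_1\mid\mathcal F_k]^2\big].$$

**Proposition 1.** *There is $\bar s=s+O(1/n)$ such that, for every $k\ge0$,*
$$q_k\le\bar s\Big(q_k+\frac kn\Big)-c\Big(q_k^2-\frac1n\Big)_++C(q_{k+1}-q_k).\tag{1}$$
*Consequently,*
$$q_k\le C\big[(s-1)_++n^{-1/3}+kn^{-2/3}\big],\tag{2}$$
*and, if $s\le1-n^{-1/3}$,*
$$q_k\le\frac{\bar s}{1-\bar s}\,\frac kn+\frac C{n(1-s)^2}.\tag{3}$$

Inequality (1) resembles the differential inequalities of Aizenman and Barsky [18]. Its proof uses pinning to control posterior correlations, as in [19]. The next estimate follows the path method of [6], [8], [20], with bounds that are uniform in $s$ and $L$.

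**Proposition 2.** *If $\kappa\to0$, then*
$$\mathbb E\,\tau^\top N\tau=n\chi\,(1-O(L^2/n)),\qquad \operatorname{Var}(\tau^\top N\tau)\le C\kappa n^2\chi^2,$$
$$\mathbb E\|N\tau\|^2\le Cn\chi^2\Lambda,\qquad 0\le\mathbb E\|N\|_F^2-\mathbb E\,\tau^\top N\tau\le C\chi^2\Lambda^2 .$$

**Theorem 1** (Detection Boundary). *Let $\rho=\varepsilon^2/\varepsilon_*^2$, where*
$$\varepsilon_*^2=\begin{cases}\sqrt{(1-s)/n}&\text{if } s\le1-n^{-1/3},\\[2pt] n^{-2/3}&\text{if } |s-1|\le n^{-1/3},\\[2pt] 1/(n(s-1))&\text{if } s\ge1+n^{-1/3}.\end{cases}$$

*(a) We have $\mathrm{KL}(P_1\|P_0)\le C(\rho+\rho^2)$. Hence, if $\rho\to0$, the power of any test exceeds its size by at most $o(1)$.*

*(b) Suppose $\rho\to\infty$. For a suitable $L=L(n,s,\varepsilon)$, Algorithm 2(a) has power tending to one, and size tending to zero uniformly over $H_0$.*

### B. Exact Power Below the Threshold

**Theorem 2** (Power Envelope). *Suppose that $s\to s_0<1$, that $n^{1/4}\varepsilon\to t\in(0,\infty)$, and that $\int g_z^4\,dF_z$ is bounded. Put*
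$$\sigma^2=\frac{t^4s_0}{2(1-s_0)} .$$

*(a) With $L=\lceil\log\log n\rceil$, under $P_0$,*
$$\log\frac{dP_1}{dP_0}=\frac{\varepsilon^2}2x^\top Nx-\frac{\sigma^2}2+o_P(1)\ \xrightarrow{d}\ \mathcal N\Big(-\frac{\sigma^2}2,\sigma^2\Big).$$
*No test of asymptotic level $\alpha$ has limiting power above $\Phi(\sigma-z_\alpha)$, and Algorithm 2(b) attains this value.*

*(b) With $L$ fixed, Algorithm 2(b) has limiting power $\Phi\big(\sigma\sqrt{1-s_0^L}-z_\alpha\big)$.*

*In both cases the size tends to $\alpha$ along any sequence of null laws whose scores are nondegenerate with bounded kurtosis in each level.*

**Remark 1.** Moran's statistic retains only the fraction $1-s_0$ of the information $\sigma^2$. For fixed $L$ the path test runs in polynomial time, so efficient tests come arbitrarily close to the envelope.

### C. The Cost of Estimating the Blocks First

**Theorem 3** (Two-stage Tests).

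*(a) Suppose that $n(1-s)^3\to\infty$ and*
$$\varepsilon^2=o\big((1-s)K^{-2/3}n^{-1/3}\big).$$
*Then the rejection probabilities of any two-stage test under $P_1$ and $P_0$ differ by $o(1)$.*

*(b) If $\liminf s>1$ and $\rho\to\infty$, then some two-stage test with $K=2$ has power tending to one and size tending to zero.*

**Remark 2.** For bounded $K$, the scale in (a) exceeds $\varepsilon_*^2$ by a factor of order $(n(1-s)^3)^{1/6}$. Two-stage tests therefore miss the optimal rate everywhere below the critical window. For fixed $s<1$ and $n^{-1/4}\ll\varepsilon\ll n^{-1/6}$, they are all powerless, while the path test is consistent. Part (b) is the expected consequence of weak recovery and is included for comparison.

## V. A Numerical Example

Take $(a_0,b_0,\beta_0)=(5,1,12)$ in Example 1, so that $s_0=0.8$. Let $n\varepsilon^4\to4$ and $\alpha=0.05$. Table I evaluates the limits in Theorems 2 and 3; it is not a simulation.

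**Table I.** Limiting power

| Any two-stage test, bounded $K$ | $L=1$ | $L=2$ | $L=5$ | $L=10$ | Envelope |
|:-:|:-:|:-:|:-:|:-:|:-:|
| 0.05 | 0.35 | 0.52 | 0.75 | 0.85 | 0.88 |

## VI. Discussion

Testing for a block effect does not require block estimates. Below the threshold, the relevant information is spread over many pairs of vertices, and a partition into few clusters discards it. A null result from comparing estimated blocks can then coexist with overwhelming evidence in the same data.

Several questions remain. We determine exact power only when $s$ is bounded away from one from below, and we do not claim that the exponent $1/6$ in Theorem 3 is sharp. Near $s=1$ the paths are long, and we give no polynomial-time implementation. The power statements treat $a,b,\beta$ and the score functions as known. Finally, Proposition 1 uses the symmetry of two balanced blocks, so other block structures would need a different converse.

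## Appendix A: Pinned Vertices and Path Moments

Direct calculation gives
$$\mathbb E[W_{ij}\mid\tau,Z]=\frac{s_{ij}}n\tau_i\tau_j,\qquad\mathbb E[W_{ij}^2\mid\tau,Z]=\frac{s_{ij}}n(1+\lambda_{ij}\tau_i\tau_j).\tag{4}$$
Also $W_{ij}^2\le\theta^2/\phi_{ij}^2=\lambda_{ij}^2+4s_{ij}/n\le1$ for large $n$.

### A. Proof of Proposition 1

Number the pinned vertices $n+1,\dots,n+k$. Add an unpinned vertex $0$ and reveal its edges one at a time:
$$\mathcal G_0=\mathcal F_k\vee\sigma(Z_0),\qquad\mathcal G_j=\mathcal G_{j-1}\vee\sigma(A_{0j}).$$
Let $\Delta_j$ be the increase in $\mathbb E[\mathbb E[\tau_0\mid\mathcal G_j]^2]$ at step $j$. This quantity starts at zero. It ends at or above $q_k$, since discarding one other unpinned vertex leaves a copy of $\mathcal F_k$. Thus $q_k\le\sum_{j\le n+k}\Delta_j$.

*Step 1: one edge.* Fix $j$. Let $\mu_0,\mu_j,u$ be the conditional means of $\tau_0,\tau_j,\tau_0\tau_j$ given $\mathcal G_{j-1}$, and put $\gamma=u-\mu_0\mu_j$. Given $\mathcal G_{j-1}$,
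$$\operatorname{Cov}(\tau_0,A_{0j})=\theta(\mu_j-\mu_0u),\qquad \operatorname{Var}(A_{0j})=\phi_{0j}(1+\lambda_{0j}u-s_{0j}u^2/n).$$
Since $A_{0j}$ is binary, $\Delta_j=\mathbb E[\operatorname{Cov}^2/\operatorname{Var}]$. With $C_1=C_0/(1-\lambda)$, this gives
$$(n-C_1)\Delta_j\le\mathbb E\Big[s_{0j}\frac{(\mu_j-\mu_0u)^2}{1+\lambda_{0j}u}\Big].\tag{5}$$
Using $\mu_0^2\le1$ and then $\mu_j^2\le1$,
$$(\mu_j-\mu_0u)^2\le\mu_j^2-u^2+2u\gamma\le\mu_j^2(1-\lambda_{0j}^2u^2)-(1-\lambda_{0j}^2)u^2+2u\gamma .$$
Therefore
$$\frac{(\mu_j-\mu_0u)^2}{1+\lambda_{0j}u}\le\mu_j^2-\lambda_{0j}\mu_j^2u-(1-\lambda)u^2+\frac{2|u\gamma|}{1-\lambda}.\tag{6}$$

*Step 2: expectations.* Let $\nu=\mathbb E[\tau_j\mid\mathcal F_k]=\mathbb E[\tau_j\mid\mathcal G_0]$. Since $\tau_0$ is independent of $(\mathcal G_0,\tau_j)$,
$$\mathbb E[s_{0j}\lambda_{0j}\nu^2u]=\mathbb E[s_{0j}\lambda_{0j}\nu^2\tau_j\tau_0]=0.\tag{7}$$
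If $j$ is pinned, then $\mu_j=\nu=\tau_j$ and $\gamma=0$. Hence $(n-C_1)\Delta_j\le s$.

Now let $j\le n$. Put $D=q_{k+1}-q_k$ and $\mu_j^+=\mathbb E[\tau_j\mid\mathcal G_{j-1},\tau_0]$. Regarding $0$ as one more pinned vertex shows that $\mathbb E(\mu_j^+)^2\le q_{k+1}$. Orthogonality of martingale increments then gives
$$\mathbb E(\mu_j-\nu)^2+\mathbb E(\mu_j^+-\mu_j)^2\le D .$$
This has three consequences.

- Since $\gamma=\mathbb E[\tau_0(\mu_j^+-\mu_j)\mid\mathcal G_{j-1}]$, we have $\mathbb E\gamma^2\le D$.
- Since $s_{0j}$ is $\mathcal G_0$-measurable and $\mathbb E[s_{0j}\mid\mathcal F_k]=s$, we have $\mathbb E[s_{0j}\mu_j^2]=sq_k+\mathbb E[s_{0j}(\mu_j-\nu)^2]\le sq_k+CD$.
- By (7), $|\mathbb E[s_{0j}\lambda_{0j}\mu_j^2u]|\le C\,\mathbb E|(\mu_j-\nu)u|\le C\sqrt{D\,\mathbb Eu^2}$.

Insert these into (5) and (6). After absorbing the cross terms by the arithmetic–geometric mean inequality,
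$$(n-C_1)\Delta_j\le sq_k+CD-c\,\mathbb Eu^2 .\tag{8}$$

*Step 3: a lower bound on $\mathbb Eu^2$.* For $i<j\le n$, let $\nu_{ij}=\mathbb E[\tau_i\tau_j\mid\mathcal F_k]$ and $r=\mathbb E\nu_{ij}^2$. The variable $U=\sum_{i<j}W_{0i}\nu_{ij}$ is $\mathcal G_{j-1}$-measurable. Conditioning on all blocks and on $\mathcal G_0$, and using (4), gives
$$\mathbb E[uU]=\mathbb E[\tau_0\tau_jU]=(j-1)sr/n,\qquad\mathbb EU^2\le Cr .$$
By Cauchy–Schwarz, $\mathbb Eu^2\ge cr$ whenever $n/2<j\le n$.

Next draw $\tau',\tau''$ independently from the posterior given $\mathcal F_k$. The variable $n^{-1}\sum_{i\le n}\tau_i'\tau_i''$ has mean $q_k$ and second moment at most $r+1/n$. Hence $r\ge(q_k^2-1/n)_+$. Summing the bounds on $\Delta_j$ proves (1) with $\bar s=sn/(n-C_1)$.

*Step 4: solving the inequality.* If $s\le1-n^{-1/3}$, then (1) gives
$$(1-\bar s)q_k\le\bar sk/n+C(q_{k+1}-q_k).$$
The sequence $f_k=\frac{\bar s}{n(1-\bar s)}\big(k+\frac C{1-\bar s}\big)$ satisfies this with equality. So $e_k=q_k-f_k$ obeys $C(e_{k+1}-e_k)\ge(1-\bar s)e_k$. A positive $e_k$ would grow geometrically in $k$, contradicting $e_k\le1$. This proves (3).

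For general $s$, put $d=(s-1)_+$. Then (1) gives
$$cq_k^2\le dq_k+C(k+1)/n+C(q_{k+1}-q_k).$$
Now take $f_k=C_2(d+n^{-1/3}+kn^{-2/3})$. We have $f_k^2\ge C_2df_k$ and $f_k^2\ge C_2^2(n^{-2/3}+2k/n)$. Thus $f_k$ satisfies the reverse inequality once the constant $C_2\ge1/c$ is large enough. If $e_k=q_k-f_k>0$, subtraction yields
$$C(e_{k+1}-e_k)\ge e_k\,[c(q_k+f_k)-d]\ge n^{-1/3}e_k .$$
The same contradiction proves (2). ∎

### B. Proof of Proposition 2

For an oriented path $\Gamma$, let $X_\Gamma=\prod_{ij\in\Gamma}\tau_i\tau_jW_{ij}$. Then $\tau_iN_{ij}\tau_j$ is the sum of $X_\Gamma$ over paths from $i$ to $j$.

For a tree with $\ell$ edges, removing leaves one at a time shows that $\mathbb E\prod_es_e=s^\ell$. So $\mathbb EX_\Gamma=(s/n)^\ell$ for a path of length $\ell$. There are $n(n-1)\cdots(n-\ell)$ such paths, which gives the mean.

The edges shared by two paths form a forest, on which the products $\tau_i\tau_j$ are independent uniform signs. By (4),
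$$\mathbb EX_\Gamma X_{\Gamma'}=\mathbb E\prod_{e\in\Gamma\cup\Gamma'}\frac{s_e}n\ \ge0 .$$

Let the paths have lengths $\ell,\ell'$. Suppose their intersection has $k\ge1$ components, counting isolated common vertices. Let the component lengths be $j_1,\dots,j_k\ge0$, with sum $j$. The union is connected, with $\ell+\ell'-j$ edges and $\ell+\ell'+2-j-k$ vertices, so a spanning tree omits $k-1$ edges. Summing over vertex labels, one intersection pattern contributes at most
$$n\,(C/n)^{k-1}s^{\ell+\ell'-j}.$$

The sum of $s^{\ell+\ell'-j}$ over feasible $\ell,\ell',j_1,\dots,j_k$ is at most $\chi^2(C\Lambda)^k$. For $s\ge1$ this follows from $\sum_{j=0}^Ls^{-j}\le C\Lambda$. For $s<1$, the constraint $j\le(\ell+\ell')/2$ gives $s^{\ell+\ell'-j}\le s^{(\ell+\ell')/4}s^{j/2}$. We then use $\sum_{\ell=1}^Ls^{\ell/4}\le4\chi/s$ and $\sum_{j=0}^Ls^{j/2}\le C\Lambda$.

Given the lengths, each component has at most $CL^2$ choices of positions and relative direction. A component containing a common initial or common final vertex has only one choice. Pairs with $f$ components anchored in this way therefore contribute at most
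$$\sum_{k\ge\max(f,1)}n\,(C/n)^{k-1}\chi^2(C\Lambda)^k(CL^2)^{k-f}.$$
Since $\kappa\to0$, this series is at most twice its first term. It remains to identify $f$.

- Vertex-disjoint paths are independent, so $f=0$ bounds the variance.
- The quantity $\|N\tau\|^2$ sums over pairs with a common initial vertex, so $f=1$.
- The quantity $\|N\|_F^2$ sums over pairs with common initial and final vertices. Identical pairs contribute exactly $\mathbb E\,\tau^\top N\tau$. For all other pairs the two ends lie in different components, so $f=2$. ∎

## Appendix B: Size and Power

Let $\Pi$ be the orthogonal projection onto vectors that are constant on covariate levels, so that $\widehat x=x-\Pi x$. Under both $P_0$ and $P_1$, the scores are independent and standardized given $Z$. Hence $\mathbb E\|\Pi x\|^2\le J$.

Under $P_1$ we write $x=\varepsilon\tau+\zeta$. Given $(\tau,Z,A)$, the $\zeta_i$ are independent and centered, with variances at most $2$.

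### A. Proof of Theorem 1

*Part (a).* Put $h_z=\varepsilon g_z$ and
$$\eta=\max_z\int(h_z^2+|h_z|^3)\,dF_z\le2\varepsilon^2 .$$
Under $P_1$, let $m_i=\mathbb E[\tau_i\mid A,Z,y_1,\dots,y_{i-1}]$. Given the same variables, $y_i$ has density $1+m_ih_{Z_i}$ with respect to $F_{Z_i}$. For $|w|\le1$ we have $(1+w)\log(1+w)-w\le(w^2+|w|^3)/2$. The chain rule therefore gives
$$\mathrm{KL}(P_1\|P_0)\le\frac\eta2\sum_i\mathbb Em_i^2 .\tag{9}$$

We now use a quadratic version of the erasure comparison in [17]. Replace the $y_j$, $j<i$, one at a time by observations that reveal $\tau_j$ with probability $\min(\eta,1)$ and are otherwise blank. We claim that no replacement decreases $\mathbb Em_i^2$.

This is clear if $\eta\ge1$. Otherwise, condition on $(A,Z)$ and all other current observations. Let $\mu$ be the mean of $\tau_j$, and let $\gamma$ be the covariance of $\tau_i$ and $\tau_j$. We may assume $|\mu|<1$. The outcome and its replacement increase the mean square of the posterior mean of $\tau_i$ by, respectively,
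$$\gamma^2\int\frac{h_{Z_j}^2}{1+\mu h_{Z_j}}\,dF_{Z_j}\qquad\text{and}\qquad\frac{\eta\gamma^2}{1-\mu^2}.$$
For $|h|\le1$ we have $1-\mu^2\le(1+h^2)(1+\mu h)$, because the difference $\mu^2+h(1+h^2)\mu+h^2$ has nonpositive discriminant. As $h^4\le|h|^3$, the claim follows.

After all replacements, a random number $k_i$ of vertices is pinned, with $\mathbb Ek_i\le(i-1)\eta$. At most $n$ vertices are unpinned. Hence
$$\mathrm{KL}(P_1\|P_0)\le\frac\eta2\sum_{i=1}^n\mathbb E\,q_{k_i}.\tag{10}$$
If $s\ge1-n^{-1/3}$, then (2) bounds this by
$$Cn\varepsilon^2\big[(s-1)_++n^{-1/3}+\varepsilon^2n^{1/3}\big].$$
If $s\le1-n^{-1/3}$, then (3) bounds it by
$$Cn\varepsilon^4/(1-s)+C\varepsilon^2/(1-s)^2 .$$
Both are at most $C(\rho+\rho^2)$. Pinsker's inequality gives the statement about tests.

*Part (b): choice of $L$.* Choose $L$ to minimize
$$\kappa+\frac1{\varepsilon^4n\chi}+\frac\Lambda{\varepsilon^2n}.\tag{11}$$
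The minimum tends to zero. To see this, put $\omega=n^{1/3}(s-1)$ and pass to a subsequence of one of three types.

- If $\omega\to-\infty$, take $L=\lceil1/(1-s)\rceil$. Then $\chi\ge c/(1-s)$, and (11) is $O(|\omega|^{-3}+\rho^{-1})$.
- If $\omega$ is bounded, take $L=\lceil n^{1/3}/\rho\rceil$. Then $\chi\asymp L$ and $\varepsilon^2\asymp\rho n^{-2/3}$, so (11) is $O(L^3/n+\rho^{-1})$.
- If $\omega\to\infty$, take $L=\lceil3\log\omega/\log s\rceil$. Then $\chi\ge cn(s-1)^2$, and (11) is $O(\omega^{-3}\log^2\omega+\rho^{-1})$.

Proposition 2 now gives
$$V:=\varepsilon^2\,\mathbb E\|N\tau\|^2+\mathbb E\|N\|_F^2=o\big((\varepsilon^2n\chi)^2\big).$$

*Power.* Each of $\varepsilon\tau^\top N\zeta$, $\zeta^\top N\zeta$ and $\|Nx\|$ has second moment $O(V)$. Since $\|\Pi x\|=O_P(1)$,
$$\widehat x^\top N\widehat x=\varepsilon^2\tau^\top N\tau+O_P(\sqrt V)=(1+o_P(1))\,\varepsilon^2n\chi .$$
Moreover $\mathbb Ex_i^4\le\varepsilon^{-2}=o(n)$, so $\|\widehat x\|^2\le\|x\|^2=(1+o_P(1))n$. Thus the power tends to one.

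*Size.* Take any null law. Condition on $(A,Z)$ and on the unordered scores in each level, so that $\widehat x$ is uniformly permuted within levels. With probability $1-o(1)$, every level has at least $n/(2J)$ vertices. On this event, if $i,j,k,l$ take exactly $d$ distinct values, then
$$|\mathbb E\,\widehat x_i\widehat x_j\widehat x_k\widehat x_l|\le C\|\widehat x\|^4n^{-d}.$$
Indeed, the expectation is an average over at least $cn^d$ tuples. By inclusion–exclusion, their sum is a bounded combination of products of within-level power sums, of total degree four. A power sum of degree one vanishes, and one of degree $r\ge2$ is at most $\|\widehat x\|^r$ in absolute value.

The sum of $|N_{ij}N_{kl}|$ over such quadruples is at most $Cn^{d-2}\|N\|_F^2$. So the conditional second moment of $\widehat x^\top N\widehat x$ is at most $C\|\widehat x\|^4\|N\|_F^2/n^2$. By Markov's inequality, the size is at most $o(1)+CV/(\varepsilon^2n\chi)^2=o(1)$. ∎

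### B. Proof of Theorem 2

We use the following case of de Jong's central limit theorem [21]. Let the $\xi_i$ be independent, with mean zero, variance one and uniformly bounded fourth moments. Let $M$ be a sequence of symmetric matrices with zero diagonal and $\|M\|_{\rm op}/\|M\|_F\to0$. Then $\xi^\top M\xi/(\sqrt2\|M\|_F)\xrightarrow{d}\mathcal N(0,1)$.

*Step 1: the spectrum of $N$.* Let $L\le\lceil\log\log n\rceil$. Both $\mathbb E\operatorname{tr}N^4$ and $\operatorname{Var}\|N\|_F^2$ are sums over quadruples of paths with connected union. For the variance, this is because vertex-disjoint pairs are independent.

By (4) and $|W_e|\le1$, we have $|\mathbb E[W_e^r\mid\tau,Z]|\le C/n$ for all $r\ge1$. A quadruple whose union has $m$ edges thus contributes at most $C^Ln^{-m}$, and it has at most $m+1$ vertices. The number of coincidence patterns is at most $L^4(4L+4)^{4L+4}=n^{o(1)}$. Both sums are therefore at most $n^{1+o(1)}$. With Proposition 2, this gives
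$$\|N\|_F^2=(1+o_P(1))\,n\chi,\qquad\|N\|_{\rm op}=o_P(\sqrt n).$$

*Step 2: limit laws.* Let $T=\frac12\varepsilon^2x^\top Nx$ and $v=\lim\varepsilon^4n\chi/2$. Thus $v=\sigma^2$ in case (a), and $v=\sigma^2(1-s_0^L)$ in case (b). De Jong's theorem, applied given $(A,Z)$, shows that $T\xrightarrow{d}\mathcal N(0,v)$ under $P_0$.

Under $P_1$,
$$T=\tfrac12\varepsilon^4\tau^\top N\tau+\varepsilon^3\tau^\top N\zeta+\tfrac12\varepsilon^2\zeta^\top N\zeta .$$
By Proposition 2, the first two terms converge in probability to $v$ and $0$. Given $(\tau,Z,A)$, the $\zeta_i$ have variances $1+O(\varepsilon)$ and bounded fourth moments. Applying de Jong's theorem after rescaling them gives $T\xrightarrow{d}\mathcal N(v,v)$.

*Step 3: the likelihood ratio.* Here $\eta=\varepsilon^2(1+O(\varepsilon))$, so (3) and (10) give
$$\limsup\mathrm{KL}(P_1\|P_0)\le\frac{t^4}4\,\frac{s_0}{1-s_0}=\frac{\sigma^2}2 .$$
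Take $L=\lceil\log\log n\rceil$. Let $T_R$ be $T$ clipped to $[-R,R]$, and let $Q_R$ have density proportional to $e^{T_R}$ with respect to $P_0$. Then
$$\mathrm{KL}(P_1\|Q_R)=\mathrm{KL}(P_1\|P_0)-\mathbb E_{P_1}T_R+\log\mathbb E_{P_0}e^{T_R}.$$
Let $n\to\infty$ and then $R\to\infty$. The upper limit of the right side is at most $\sigma^2/2-\sigma^2+\sigma^2/2=0$. Pinsker's inequality and the tightness of $T$ now give
$$dP_1/dP_0=e^{T-\sigma^2/2}+o_P(1)\quad\text{under }P_0 .$$
This proves the expansion. Contiguity follows from Le Cam's first lemma, and the envelope follows from the Neyman–Pearson lemma.

*Step 4: standardization.* Consider null laws as in the statement. The vector $\widetilde x$ is invariant under increasing affine maps within levels, so we may assume that each $x_i$ has mean zero and variance one given $Z$.

Let $N'$ be the block of $N$ belonging to a pair of levels, extended by zeros. Then $x^\top N'x=O_P(\sqrt n)$. Centering changes this by $O_P(\|N\|_{\rm op})$, because $\|\Pi x\|=O_P(1)$ and both $\|\Pi N'\|_F$ and $\|N'\Pi\|_F$ are at most $\sqrt J\|N\|_{\rm op}$. Rescaling multiplies it by $1+o_P(1)$. Hence
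$$\widetilde x^\top N\widetilde x=x^\top Nx+o_P(\sqrt n),$$
and de Jong's theorem gives the size. By contiguity, the same approximation holds under $P_1$. Step 2 then gives the limiting power $\Phi(\sqrt v-z_\alpha)$. ∎

### C. Proof of Theorem 3

*Part (a).* Put $\delta=1-s$, $\Omega=n\delta^3$ and $G=\mathbb E[\tau\tau^\top\mid A,Z]$. We first show that
$$\operatorname{tr}G^3=O_P(n/\delta^3).\tag{12}$$
El Alaoui and Gaitonde [22] compare a spin-glass covariance matrix with a path sum. We obtain a comparison of this kind from Proposition 1.

*Step 1: comparing $G$ with $I+N$.* Pin each vertex independently with probability $p=\sqrt{\delta/n}$. Let $\tau^\circ$ be $\tau$ with its unpinned entries set to zero. For any symmetric matrix $M=M(A,Z)$,
$$\mathbb E\big\|\mathbb E[\tau\mid A,Z,\tau^\circ]\big\|^2\ge2\,\mathbb E\,\tau^\top M\tau^\circ-\mathbb E\|M\tau^\circ\|^2\ge p\,\mathbb E\Psi(M),$$
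where
$$\Psi(M)=2\operatorname{tr}MG-\operatorname{tr}M(I+pG)M .$$
By (3), the left side is at most $np/\delta+C/\delta^2$. So the matrix $M_*=G(I+pG)^{-1}$ satisfies
$$\mathbb E\Psi(M_*)\le n/\delta+C\,\Omega^{1/2}\delta^{-4}.$$

Now take $M=I+N$ with $L=\lceil\delta^{-1}\log\Omega\rceil$. Then $\kappa\to0$, $s^L\le1/\Omega$, and $\chi,\Lambda\le1/\delta$. Proposition 2 gives $\mathbb E\operatorname{tr}MGM=\mathbb E\|M\tau\|^2\le Cn/\delta^3$, and
$$\begin{aligned}\mathbb E\Psi(M)&=n+2\,\mathbb E\,\tau^\top N\tau-\mathbb E\|N\|_F^2-p\,\mathbb E\|M\tau\|^2\\&\ge\frac{n(1-s^{L+1})}\delta-\frac{CL^2}\delta-\frac C{\delta^4}-\frac{Cpn}{\delta^3}\ \ge\ \frac n\delta-C\,\Omega^{1/2}\delta^{-4}.\end{aligned}$$
Completing the square,
$$\Psi(M_*)-\Psi(M)=\operatorname{tr}(M-M_*)(I+pG)(M-M_*)\ge\|M-M_*\|_F^2 .$$
Thus $\mathbb E\|M-M_*\|_F^2\le C\,\Omega^{1/2}\delta^{-4}$.

*Step 2: eigenvalues.* Let $w$ be a unit eigenvector of $G$ with eigenvalue $\mu$, and put $\mu_*=\mu/(1+p\mu)=\|M_*w\|$. Either $\mu_*\le2\|Mw\|$ or $\mu_*\le2\|(M-M_*)w\|$. In both cases,
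$$\mu_*^3\le4\mu\|Mw\|^2+8\|(M-M_*)w\|^3 .$$
Summing over an orthonormal eigenbasis gives
$$\operatorname{tr}M_*^3\le4\operatorname{tr}MGM+8\|M-M_*\|_F^3=O_P(n/\delta^3).$$
In particular $p\|M_*\|_{\rm op}=O_P(\Omega^{-1/6})$. With probability $1-o(1)$, every eigenvalue therefore satisfies $\mu=\mu_*/(1-p\mu_*)\le2\mu_*$. This proves (12).

*Step 3: the information left after clustering.* Condition on $(A,Z)$ and on the partition. Permuting the outcomes uniformly within cells changes neither the decision nor the law $P_0$. Under $P_1$ it is equivalent to permuting $\tau$ within cells.

Let $\bar\pi$ be the law of the permuted $\tau$, and let $\pi_0$ be uniform on $\{-1,1\}^n$. Apply the argument for (9) to the permuted outcomes. By Jensen's inequality, replacing the preceding outcomes by the preceding blocks can only increase $\mathbb Em_i^2$. Pinsker's inequality and the chain rule then give $\sum_i\mathbb Em_i^2\le2\,\mathrm{KL}(\bar\pi\|\pi_0)$. So the conditional divergence between the two laws of the permuted outcomes is at most $2\varepsilon^2\,\mathrm{KL}(\bar\pi\|\pi_0)$.

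Let cell $r$ have size $n_r$, and let $t_r$ be the sum of $\tau$ over it. Both $\bar\pi$ and $\pi_0$ are uniform given these sums. Under $\pi_0$ the sums are independent, and each feasible value $t_r$ has probability at least $(n_r+1)^{-1}e^{-t_r^2/n_r}$. Hence
$$\mathrm{KL}(\bar\pi\|\pi_0)\le\sum_r\Big[\frac{\mathbb Et_r^2}{n_r}+\log(n_r+1)\Big]=\operatorname{tr}\Pi'G+\sum_r\log(n_r+1),$$
where $\Pi'$ projects onto vectors constant on cells and has rank at most $JK$. By Hölder's inequality and $\log(1+m)\le3m^{1/3}$, this is at most
$$(JK)^{2/3}\big[(\operatorname{tr}G^3)^{1/3}+3n^{1/3}\big].$$
By (12), the conditional divergence is $O_P(\varepsilon^2K^{2/3}n^{1/3}/\delta)=o_P(1)$. Pinsker's inequality and bounded convergence finish part (a).

*Part (b).* Take $L$ from the third case following (11), so that $\chi\ge cn$ and $\Lambda=O(1)$. Let $w=\sqrt n\,N\xi/\chi$, where $\xi$ is an independent standard Gaussian vector. Proposition 2 gives $\mathbb E\|w\|^2=O(n)$. Given $(\tau,Z,A)$, the variable $\tau^\top w/n$ is centered normal, with standard deviation at least $\tau^\top N\tau/(n\chi)=1+o_P(1)$.

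Put $R=(n\varepsilon^2)^{1/4}\to\infty$. Draw independent signs $\widehat\tau_i$ whose means are $w_i/R$ clipped to $[-1,1]$. Then
$$\widehat\tau^\top\tau=\tau^\top w/R+O_P(n/R^2+\sqrt n).$$
Under $P_1$ it follows that $\widehat\tau^\top\widehat x/\sqrt n=R\,\tau^\top w/n+O_P(1)$. The two-stage test that rejects when $|\widehat\tau^\top\widehat x|>\sqrt R\,\|\widehat x\|$ therefore has power tending to one.

Under any null law, exchangeability within levels bounds the conditional second moment of $\widehat\tau^\top\widehat x$ by $2\|\widehat x\|^2$. The size is thus at most $2/R$. ∎
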